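# Finite-Data Error Bounds for EDMD on a Single Chaotic Trajectory: Optimal Rates without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended Dynamic Mode Decomposition (EDMD) can converge super-polynomially when its samples are independent and spread over the state space. Dynamical data usually come from one trajectory instead, and are therefore dependent and confined to an attractor. We prove that, for a large class of analytic chaotic maps on $\mathbb R^d$, this does not change the order of convergence. From $n$ consecutive points of a typical trajectory, regularized EDMD recovers the action of the Koopman operator on analytic observables with error $\exp(-cn^{1/d})$, uniformly on the whole state space. Unregularized EDMD does the same when the domain of analyticity is large enough. Up to the constant $c$, no method does better from any $n$ points. Neither mixing nor uniform hyperbolicity is assumed. In the plane, the result covers every ergodic measure of positive entropy of an analytic diffeomorphism. In higher dimensions it covers hyperbolic measures under a nondegeneracy condition, which holds even for some attractors of dimension at most two.

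## 1 Introduction

The Koopman operator of a map $F$ sends an observable $\varphi$ to $\mathcal K[\varphi]=\varphi\circ F$, and EDMD [22] approximates it by least squares. Fassler, Morris, Bramburger and Brugiapaglia [8] showed that, for holomorphic dynamics, enlarging the dictionary with the data gives super-polynomial convergence. Their samples are drawn independently from the uniform or Chebyshev measure. For such samples, polynomial approximation attains the rate $\exp(-cn^{1/d})$ up to logarithms in the exponent [1]. The authors of [8] ask which systems keep improved rates under other kinds of sampling. They note that averages along a trajectory can converge arbitrarily slowly [11], and that weighted Birkhoff averages [5] do not accelerate chaotic systems.

Existing finite-data bounds for trajectories rest on mixing or spectral hypotheses [10, 15]. Exponential convergence of EDMD in the dictionary size is known for analytic expanding maps in one dimension [2, 23]. Shumaylov et al. [19] prove that a full trajectory on a chaotic attractor of dimension greater than $d-1$ determines an analytic vector field, and obtain a Monte Carlo rate under exponential mixing. At the level of measures, Bianchi and He [4] prove Hölder regularity on large sets for measures of large entropy in holomorphic dynamics. They also show that ergodic measures of positive entropy of Hénon-type maps give no mass to pluripolar sets. These results do not give a super-polynomial rate for a finite piece of a trajectory on a strange attractor.

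**Main Contributions:** Theorem 1 shows that an analytic function that is small on $n$ consecutive points of a typical trajectory is small everywhere, down to the level $\exp(-cn^{1/d})$. Theorem 2 deduces this rate for EDMD, with a number of samples proportional to the dictionary size. Theorem 3 treats a weighted LASSO-EDMD in the undersampled regime, and Proposition 4 shows that the rate is optimal. Theorem 12 verifies our assumption for all planar diffeomorphisms with a positive-entropy measure and for classes of systems in every dimension. The ergodic theorem is only applied to fixed sets and functions, so its speed does not affect the rate.

## 2 Convergence rates along one trajectory

Let $d\ge2$, $\mathbb X=[-1,1]^d$ and $F:\mathbb X\to\mathbb R^d$, and let $x_j=F^j(x_0)$ be a trajectory in $\mathbb X$. The expansion dictionary consists of the $m=(k+1)^d$ tensor Chebyshev polynomials $\psi_\nu$, $\nu\in\{0,\dots,k\}^d$. The feature dictionary is $\phi_1,\dots,\phi_l$. With $\Psi_n=(\psi_\nu(x_j))$ and $\Phi_n=(\phi_i(x_{j+1}))$, $0\le j<n$, EDMD solves
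$$\min_{K\in\mathbb C^{l\times m}}\|\Phi_n-K\Psi_n\|_F^2\tag{1}$$
and returns $\mathcal K_{mn}[\phi_i]=\sum_\nu K_{i\nu}\psi_\nu$.

For $\rho>1$, let $\Omega_\rho\subset\mathbb C^d$ be the product of $d$ open Bernstein ellipses of parameter $\rho$. Write $\|\cdot\|_{\mathbb X}$ for the supremum norm on $\mathbb X$, and $\|\cdot\|_\rho$ for that of a holomorphic function on $\Omega_\rho$. Degrees are counted in each variable separately. If $p$ has degree at most $k$ and $g=\sum c_\nu\psi_\nu$, Bernstein's classical estimates give
$$\|p\|_\rho\le\rho^{dk}\|p\|_{\mathbb X},\qquad\|\psi_\nu\|_\rho\le\rho^{|\nu|},\qquad|c_\nu|\le2^d\rho^{-|\nu|}\|g\|_\rho,\tag{2}$$
where $|\nu|=\sum_i\nu_i$. In particular, truncating $g$ at degree $k$ gives a polynomial $g_k$ with $\|g-g_k\|_{\mathbb X}\le C\rho^{-k}\|g\|_\rho$.

**Assumption 1.** There is a compact set $\Lambda=F(\Lambda)\subset\mathbb X$ such that $F$ is a real-analytic diffeomorphism from a neighbourhood of $\Lambda$ onto its image. The probability measure $\mu$ on $\Lambda$ is invariant and ergodic, has positive entropy, and has no zero Lyapunov exponent. Its conditional measures on almost every stable and unstable manifold give no mass to analytic hypersurfaces of that manifold.

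Here an analytic hypersurface is the zero set of a nonzero real-analytic function on a connected open subset of the manifold. For $d=2$, positive entropy implies the conditions on exponents and conditional measures (Theorem 12).

**Theorem 1 (Smallness propagates from a finite trajectory).** *Under Assumption 1 there is a set $\Lambda_0$ of full measure with the following property. Call a trajectory in $\mathbb X$ typical if it starts in $\Lambda_0$, or approaches the trajectory of a point of $\Lambda_0$ exponentially fast. For every $\rho>1$ there are $c,\theta>0$, depending only on $F,\mu,\rho$, such that every typical trajectory satisfies*
$$\|f\|_{\mathbb X}\le C\Big(\max_{0\le j<n}|f(x_j)|^\theta+e^{-cn^{1/d}}\Big)\tag{3}$$
*for all $n\ge1$ and all $f$ with $\|f\|_\rho\le1$. The constant $C$ depends on the trajectory, but not on $n$ or $f$.*

The proof occupies Sections 3 and 4. If $\mu$ is a Sinai–Ruelle–Bowen (SRB) measure and $\Lambda$ lies in the interior of $\mathbb X$, the initial points of typical trajectories have positive Lebesgue measure [16]. In the next two theorems, Assumption 1 holds and the trajectory is typical.

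**Theorem 2 (Convergence rate for EDMD).** *There are $c_1>0$ and $\rho_0>1$, depending only on $F$ and $\mu$, such that for all large $n$ and all $k\le c_1n^{1/d}$, problem (1) has a unique solution. If $\|\mathcal K[\phi_i]\|_\rho\le1$ for some $\rho>\rho_0$, then*
$$\|\mathcal K_{mn}[\phi_i]-\mathcal K[\phi_i]\|_{\mathbb X}\le C\sqrt n\,(\rho_0/\rho)^k .$$
*For $k=\lfloor c_1n^{1/d}\rfloor$ the error is $O(e^{-c'n^{1/d}})$ with $c'>0$.*

*Proof.* Take $c,\theta$ from Theorem 1 with $\rho=2$, and set $c_1=c/(2d\log2)$ and $\rho_0=2^{d/\theta}$. For $p\ne0$ of degree at most $k$, apply (3) to $2^{-dk}p/\|p\|_{\mathbb X}$. For large $n$ the exponential term is absorbed by the left side, so
$$\|p\|_{\mathbb X}\le C\rho_0^k\max_{j<n}|p(x_j)|.$$
This gives uniqueness. Let $g=\mathcal K[\phi_i]$ and $p=\mathcal K_{mn}[\phi_i]-g_k$. The vector $(p(x_j))_j$ is an orthogonal projection of $((g-g_k)(x_j))_j$. Hence $\max_j|p(x_j)|\le C\sqrt n\rho^{-k}$, and the bound follows. ∎

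The condition $\rho>\rho_0$ is no restriction for polynomial maps with entire observables. Regularization removes it in general, along with the need to know $c_1$.

**Theorem 3 (Recovery guarantee for weighted LASSO-EDMD).** *Let $1<R<\rho$, $\|\mathcal K[\phi_i]\|_\rho\le1$ and $k\ge n^{1/d}$, so that $m>n$. Suppose each entry of $\Phi_n$ is known up to an error $\sigma\ge0$. Let $K$ minimize*
$$\|\Phi_n-K\Psi_n\|_F^2+\lambda\sum_{i,\nu}R^{|\nu|}|K_{i\nu}|,\qquad\lambda=n(R^{-k}+\sigma)^2 .$$
*Then, with $c,\theta>0$ depending only on $F,\mu,R$,*
$$\|\mathcal K_{mn}[\phi_i]-\mathcal K[\phi_i]\|_{\mathbb X}\le C\big(e^{-cn^{1/d}}+(\sqrt n\,\sigma)^\theta\big).$$

*Proof.* The problem splits into rows. Let $g=\mathcal K[\phi_i]$. By (2), the coefficients of $g_k$ give row $i$ an objective value at most $C\lambda$. The minimizer therefore has weighted norm at most $C$ and residuals at most $C\sqrt\lambda$. Thus $f=\mathcal K_{mn}[\phi_i]-g$ satisfies $\|f\|_R\le C$ and $\max_j|f(x_j)|\le C\sqrt\lambda$. Apply Theorem 1 on $\Omega_R$. ∎

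**Proposition 4 (The rate is optimal).** *Any method that recovers $g$ from its values at $n$ points has uniform error at least $\rho^{-dn^{1/d}}$ for some $g$ with $\|g\|_\rho\le1$.*

*Proof.* By counting dimensions, some polynomial $p$ of degree at most $\lfloor n^{1/d}\rfloor$ with $\|p\|_\rho=1$ vanishes at all the points. The data for $p$ and $-p$ coincide, and (2) bounds $\|p\|_{\mathbb X}$ from below. ∎

Taking the $\phi_i$ to be the coordinates gives a model $\hat F$ with error $O(e^{-cn^{1/d}})$ from exact data, also away from the attractor. This can accelerate long-time averages. Suppose that the trajectories of a known probability measure $\mu_0$ stay in a compact subset of the interior of $\mathbb X$. Suppose also that $\int g\circ F^t\,d\mu_0\to\int g\,d\mu$ exponentially fast for a Lipschitz $g$. The difference $\hat F^t-F^t$ grows at most exponentially in $t$. So, with $t$ a small multiple of $n^{1/d}$, the integral $\int g\circ\hat F^t\,d\mu_0$ estimates $\int g\,d\mu$ to within $O(e^{-c'n^{1/d}})$.

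## 3 Regularity of the invariant measure

We show here that the normalized logarithm of a polynomial varies very little between consecutive small scales, except on a set of small measure. Following such a doubling index through the scales is a familiar strategy in propagation of smallness [13]. Our source of decay is Siu's theorem, applied along invariant manifolds.

Fix $\rho>1$ and write $\Omega=\Omega_\rho$. Choose a complex neighbourhood $U\Subset\Omega$ of $\Lambda$ to which $F$ and $F^{-1}$ extend holomorphically. We use three facts about plurisubharmonic (psh) functions [9, 20].

* The supremum of a psh function over a ball with fixed centre is a convex function of the logarithm of the radius.
* On a connected open set, a sequence of psh functions that is uniformly bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a psh function.
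* (Siu) If $w\not\equiv-\infty$ is psh on a connected open set and $\alpha>0$, the points where the Lelong number $\lim_{r\to0}\sup_{B(z,r)}w/\log r$ is at least $\alpha$ form a proper analytic subset.

Let $q=\dim E^u$ and let $B_r$ be the open ball of radius $r$ about $0$ in $\mathbb C^q$. Pesin theory [12, 17] provides constants $0<a<b$ and the following objects, for $x$ in an invariant set of full measure.

**(P1)** There are holomorphic maps $\Gamma_x:B_2\to U$ with affine left inverses $\pi_x$, both measurable in $x$. We have $\Gamma_x(0)=x$, the range of $D\Gamma_x(0)$ is the complexification of $E^u(x)$, and $\Gamma_x(B_1\cap\mathbb R^q)$ is open in the unstable manifold $W^u(x)$.

**(P2)** On $B_1$ we have $F^{-1}\circ\Gamma_{Fx}=\Gamma_x\circ g_x$, where $B_{e^{-b}r}\subset g_x(B_r)\subset B_{e^{-a}r}$ for $r\le1$.

**(P3)** There is a measurable partition $\xi$ subordinate to $W^u$ such that $F^{-1}\xi$ refines $\xi$, and the atoms $(F^{-t}\xi)(x)$ shrink to $x$ in $W^u(x)$.

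The $\Gamma_x$ are the usual unstable graphs in rescaled Lyapunov charts. They are holomorphic because the charts are affine and the graph transform preserves holomorphic graphs. These constructions use only a neighbourhood of $\Lambda$. The stable objects are obtained from $F^{-1}$.

**Lemma 5.** *Let $(\mathcal G_t)$ be a filtration. Suppose that $Y_t\in\{0,1\}$ is $\mathcal G_{t+\ell}$-measurable and $\mathbb E[Y_t\mid\mathcal G_t]\le\eta$. Then $\mathbb P(\sum_{t<T}Y_t\ge3\eta T)\le e^{-\eta T/\ell}$.*

*Proof.* We have $\mathbb E[e^{Y_t}\mid\mathcal G_t]\le e^{2\eta}$. Condition successively within each residue class modulo $\ell$, and combine the classes by Hölder's inequality. This gives $\mathbb E\exp(\ell^{-1}\sum Y_t)\le e^{2\eta T/\ell}$. Apply Markov's inequality. ∎

**Lemma 6.** *Let $0<r_1<r_2$ with $r_2>1/4$, and let $\varsigma$ be a finite measure on $B_{r_2}$ that gives no mass to proper analytic subsets. For every $\alpha>0$,*
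$$\varsigma\Big\{z:\ |z|\le\tfrac14,\ \sup_{B(z,r)}w\le\alpha\log r\Big\}\longrightarrow0\qquad(r\to0),$$
*uniformly over psh functions $w\le1$ on $B_{r_2}$ with $\sup_{B_{r_1}}w=0$.*

*Proof.* Otherwise there are functions $w_i$ and radii tending to zero whose sets have measure at least some $\epsilon>0$. We may assume that $w_i\to w\not\equiv-\infty$ in $L^1_{\rm loc}$. The points lying in infinitely many of the sets have measure at least $\epsilon$.

Fix such a point $z$ and $0<r_0<\min(1,r_2-1/4)$. For each fixed $r<r_0$, convexity gives $\sup_{B(z,r)}w_i\le1+\alpha\log(r/r_0)$ for infinitely many $i$. The same bound holds for $w$, so its Lelong number at $z$ is at least $\alpha$. By Siu's theorem these points are $\varsigma$-null, a contradiction. ∎

**Proposition 7 (Decay along invariant manifolds).** *There is $\delta>0$ with the following property. For every $\eta>0$ there are $s_0$ and a set $G$ with $\mu(G)>1-\eta$ such that, for every bounded continuous psh function $v$ on $U$ and every integer $s\ge s_0$,*
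$$\sup_{\Gamma_x(B_{e^{-s/2}})}v-\sup_{\Gamma_x(B_{e^{-2s}})}v\le e^{-\delta s}\operatorname{osc}_Uv\tag{4}$$
*for all $x\in G$ outside a set of measure at most $e^{-\delta s}$. The same holds for the stable charts.*

*Proof.* Put $\gamma=a/(4e^2b)$, and let $L$ be a large integer. Given $y$ and $t\ge0$, let $M(r)=\sup_{B_r}v\circ F^{-t}\circ\Gamma_y$. Call $y$ *$(v,t)$-singular* if
$$M(1)-M(e^{-2bL})>\gamma L\,\big(M(1)-M(e^{-a})\big).\tag{5}$$

**Step 1: Singular points are rare in each atom.** We find $L$, $L'$ and a set $G_0$ with $\mu(G_0)>19/20$ such that the following holds for all $v,t$. Up to a null set, the $(v,t)$-singular points of $G_0$ lie in an $F^{-L'}\xi$-measurable set $Z(v,t)$ with $\mu(Z(v,t)\mid\xi)\le1/20$.

Replace $\xi$ by $F^{-t_0}\xi$ with $t_0$ large. By (P3) and Lusin's theorem, there is a compact set $P$ with $\mu(P)>0.99$ on which $\Gamma_y,\pi_y$ are continuous and $\xi(y)\subset\Gamma_y(B_1\cap\mathbb R^q)$. Let $\epsilon=(1-e^{-a})/5$. Split $P$ into finitely many pieces so that, for $y,y'$ in the same piece, $h=\pi_{y'}\circ\Gamma_y$ is within $\epsilon$ of the identity in $C^1(B_1)$.

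If $y,y'$ also lie in one atom of $\xi$, then $\Gamma_y=\Gamma_{y'}\circ h$ at real points near $0$. By the identity theorem this holds on $B_{1-\epsilon}$. Moreover,
$$h(B_{e^{-a}})\subset B_{1-4\epsilon}\subset B_{1-3\epsilon}\subset h(B_{1-\epsilon}).\tag{6}$$

For each $L$, choose $L'$ so that
$$P_L=\{y\in P:(F^{-L'}\xi)(y)\subset\Gamma_y(B_{e^{-3bL}})\}$$
has measure greater than $0.98$. Let $Z_L(v,t)$ be the union of the atoms of $F^{-L'}\xi$ in which the $(v,t)$-singular points of $P_L$ have positive conditional measure. We claim that, for almost every atom $I$ of $\xi$, with conditional measure $\mu_I$,
$$\sup_{v,t}\mu_I(Z_L(v,t))\longrightarrow0\qquad(L\to\infty).\tag{7}$$

Fix a piece that meets $I$ and a point $y'$ of the intersection. Put $w=v\circ F^{-t}\circ\Gamma_{y'}$, and let $S_1\le S_2$ be its suprema over $B_{1-4\epsilon}$ and $B_{1-3\epsilon}$. Let $y\in I\cap P_L$ be a singular point of this piece. By (6), $M(e^{-a})\le S_1\le S_2\le M(1)$. Hence, for $\gamma L>1$, (5) gives
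$$S_1-\sup_{h(B_{e^{-2bL}})}w>(\gamma L-1)(S_2-S_1).$$
If $S_1=S_2$, the maximum principle makes $w$ constant on $B_{1-3\epsilon}$, contradicting the strict inequality. So $\tilde w=(w-S_1)/(S_2-S_1)$ is defined. It does not depend on $y$, and it is normalized as in Lemma 6.

The image of $(F^{-L'}\xi)(y)$ under $\pi_{y'}$ lies in $B(h(0),2e^{-3bL})$. For large $L$, every $z$ in this ball satisfies $|z|\le1/4$ and $B(z,e^{-3bL})\subset h(B_{e^{-2bL}})$. Therefore $\tilde w\le-\gamma L/2$ on $B(z,e^{-3bL})$.

By Assumption 1, $\varsigma=(\pi_{y'})_*\mu_I$ gives no mass to proper analytic subsets. Lemma 6 with $\alpha=\gamma/(6b)$, summed over the finitely many pieces, proves (7).

Let $\zeta_L$ be the essential supremum of the family of functions $\mu(Z_L(v,t)\mid\xi)$. It is a countable supremum of members of the family, so $\zeta_L\to0$ almost everywhere. Fix $L$ with $\mu(\zeta_L\le1/20)>0.99$. Intersecting $P_L$ and $Z_L(v,t)$ with $\{\zeta_L\le1/20\}$ gives $G_0$ and $Z(v,t)$.

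**Step 2: Few singular times imply decay.** Fix $x$, and write $M_t(r)=\sup_{B_r}v\circ F^{-t}\circ\Gamma_{F^tx}$ and $M_t=M_t(1)$. Call $t$ singular if $F^tx$ is $(v,t)$-singular. By (P2),
$$M_t(e^{-bi})\le M_{t+i}\le M_t(e^{-ai}).\tag{8}$$
The function $s\mapsto M_t-M_t(e^{-s})$ is concave and vanishes at $0$. Hence
$$M_t-M_{t+i'}\le\frac{bi'}{ai}\,(M_t-M_{t+i})\qquad(1\le i\le i').\tag{9}$$
In particular, $Q_j=M_{jL}-M_{(j+1)L}$ always satisfies $Q_{j+1}\le(2b/a)Q_j$.

Suppose that fewer than half of the times in $[jL,(j+1)L)$ are singular. At least half of these times satisfy $M_t-M_{t+1}\le2Q_j/L$, so some such $t$ is nonsingular. By (8) and the failure of (5),
$$Q_{j+1}\le M_t-M_{t+2L}\le\gamma L(M_t-M_{t+1})\le2\gamma Q_j .$$

Let $J=\lfloor s/(2bL)\rfloor$ and $T=JL$. If at most $T/4$ times $t<T$ are singular, this improvement applies to at least half of the first $J$ blocks. Since $(2b/a)(2\gamma)=e^{-2}$, we get $Q_J\le e^{-J}\operatorname{osc}_Uv$. By (8) and (9), the left side of (4) is then at most
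$$M_T-M_{T+\lceil2s/a\rceil}\le Cse^{-J}\operatorname{osc}_Uv .$$

**Step 3: Count the singular times.** Let $G$ be the set of $x$ such that, for every $T\ge T_0$, at most $T/10$ times $t<T$ have $F^tx\notin G_0$. By the ergodic theorem, $\mu(G)>1-\eta$ for large $T_0$. Apply Lemma 5 with $\mathcal G_t=F^{-t}\xi$ and $Y_t=1_{Z(v,t)}\circ F^t$. Outside a set of measure $e^{-T/(20L')}$, a point of $G$ has at most $T/10+3T/20=T/4$ singular times. Step 2 gives (4) for small $\delta$ and large $s_0$. The stable case follows by using $F^{-1}$. ∎

Let $\mathcal U$ be the family of functions $u=N^{-1}\log|p|$, with $p$ a polynomial and $N>0$, such that $u\le0$ on $\Omega$ and $\sup_{\mathbb X}u\ge-1$. Let $\mathbb B$ be the closed unit ball of $\mathbb C^d$, and put $u_s(z)=\sup_{z+e^{-s}\mathbb B}u$. The family $\mathcal U$ is bounded in $L^1_{\rm loc}(\Omega)$ by compactness, so its suprema over balls of a fixed small radius are uniformly bounded below. Convexity then gives
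$$u_s(z)\ge-Cs\qquad(u\in\mathcal U,\ z\in U,\ s\text{ large}).\tag{10}$$

**Proposition 8 (Decay in all directions).** *There is $\delta>0$ such that, for every $\eta>0$, there are $s_0$ and a set $G_1$ with $\mu(G_1)>1-\eta$ and*
$$\mu\{x\in G_1:\ u_{s-3}(x)-u_s(x)>e^{-\delta s}\}\le e^{-\delta s}\qquad(u\in\mathcal U,\ s\ge s_0).$$

*Proof.* Let $E^u_H,E^s_H$ be the images of the closed balls of radius $H$ under the derivatives at $0$ of the unstable and stable charts at $x$. There is no zero exponent, so for large $H$ we have $e^3\mathbb B\subset E^u_H+E^s_H$ on a set of measure greater than $1-\eta/3$. Intersect this set with the two sets given by Proposition 7 for $\eta/3$, to obtain $G_1$.

The charts are uniformly bounded, and so are their first two derivatives on $B_1$. In particular $E^u_H,E^s_H\subset H'\mathbb B$ for a constant $H'\ge1$. Using unions of small grid cubes, choose a finite family $\mathcal D$ of compact sets, each containing a ball of radius $1/9$, such that every nonempty compact $\Sigma\subset H'\mathbb B$ satisfies
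$$\Sigma+\tfrac19\mathbb B\subset D\subset\Sigma+\tfrac29\mathbb B\quad\text{for some }D\in\mathcal D.$$

Put $r=e^{-s}$. The functions $v_D(z)=\sup_{z+rD}u$ are continuous and psh on $U$. By (10), their oscillation is at most $Cs$. Write $\delta'$ for the exponent in Proposition 7. Outside a subset of $G_1$ of measure $2|\mathcal D|e^{-\delta's}$, inequality (4) holds for every $v_D$ and both charts.

For either chart we have $\Gamma_x(rz)=x+rD\Gamma_x(0)z+O(r^2)$ when $|z|\le H$, and $\Gamma_x(B_{r^2})\subset x+O(r^2)\mathbb B$. For large $s$, (4) therefore implies
$$\sup_{x+r(\Sigma+E)}u\le\sup_{x+r(\Sigma+\mathbb B/3)}u+Cse^{-\delta's},\qquad E\in\{E^u_H,E^s_H\}.$$
Use this first with $(\Sigma,E)=(E^u_H,E^s_H)$ and then with $(\Sigma,E)=(\mathbb B/3,E^u_H)$. We obtain $u_{s-3}(x)\le u_s(x)+2Cse^{-\delta's}$. Take $\delta=\delta'/2$. ∎

## 4 From the measure to the trajectory

Proposition 8 concerns one function at a time, whereas the error of EDMD depends on the data. We first use entropy to handle polynomials chosen from the remote past of the trajectory. We then use products of such polynomials to show that the samples impose nearly independent conditions.

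An ergodic measure without zero exponents admits a countable partition $\mathcal P$ of finite entropy and an integer $\kappa\ge1$ with the following property [12; 3, Section 4]. The atoms of
$$\mathcal W_s=\bigvee_{|i|\le\kappa s}F^{-i}\mathcal P$$
satisfy, for almost every $x$ and all large $s$,
$$\operatorname{diam}\mathcal W_s(x)\le e^{-s}.\tag{11}$$
Let $\mathcal F_t$ be the $\sigma$-algebra generated by the $F^{-i}\mathcal P$ with $i\le t$.

**Proposition 9 (Polynomials chosen from the remote past).** *There are $A_0,s_1$ and a set $G_2$ with $\mu(G_2)>19/20$, on which (11) holds for all $s\ge s_1$, with the following property. Let $k$ be large and $\ell=\lceil\sqrt k\rceil$. Let $x\mapsto p^x$ be an $\mathcal F_{-\ell}$-measurable map taking countably many values, each a polynomial of degree at most $k$ with $\|p^x\|_\rho=1$. Then there is $Z\in\mathcal F_\ell$ with $\mu(Z\mid\mathcal F_{-\ell})\le1/20$ such that*
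$$|p^x(x)|\ge e^{-A_0k}\qquad(x\in G_2\setminus Z).$$

*Proof.* **Step 1: Compare conditional and unconditional probabilities.** Take $G_1,\delta$ from Proposition 8 with $\eta=1/100$. Let $h$ be the entropy of $F$ with respect to $\mathcal P$. Almost everywhere, both
$$-\log\mu(\mathcal W_s(x))\quad\text{and}\quad-\log\mu(\mathcal W_s(x)\mid\mathcal F_{-\kappa s-1})(x)$$
equal $2\kappa sh+o(s)$. For the first, this is the two-sided Shannon–McMillan–Breiman theorem. The second is, by the chain rule, a Birkhoff sum of the information function of $\mathcal P$ given $\mathcal F_{-1}$.

By (11) and martingale convergence, $\mu(G_1\mid\mathcal W_s)\to1$ almost everywhere on $G_1$. So for almost every $x\in G_1$ and all large $s$,
$$\mu(\mathcal W_s(x)\mid\mathcal F_{-\kappa s-1})(x)\le e^{\delta s/2}\mu(\mathcal W_s(x)\cap G_1).\tag{12}$$
Let $G_2$ be the set where (11) and (12) hold for all $s\ge s_1$. Choose $s_1\ge s_0$ so large that $\mu(G_2)>19/20$ and $\sum_{s\ge s_1}e^{-\delta s/2}\le1/20$.

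**Step 2: Define the exceptional set.** By (2), $u^x=\log|p^x|/(dk\log\rho)$ belongs to $\mathcal U$. Let $\bar s=\lceil(2/\delta)\log k\rceil$, so that $\kappa\bar s<\ell$ for large $k$. For $s_1\le s\le\bar s$, let $Z_s$ consist of the points $x$ that satisfy (12) and
$$u^x_{s-3}(y)-u^x_s(y)>e^{-\delta s}\quad\text{for every }y\in\mathcal W_s(x).$$
Then $Z_s\in\mathcal F_\ell$. Conditioning on $\mathcal F_{-\kappa s-1}$ fixes $u^x$. Summing (12) over the atoms concerned and applying Proposition 8 gives
$$\mu(Z_s\mid\mathcal F_{-\kappa s-1})\le e^{\delta s/2}e^{-\delta s}.$$
Thus $Z=\bigcup_sZ_s$ has the required conditional probability.

**Step 3: Descend through the scales.** Let $x\in G_2\setminus Z$, $u=u^x$ and $p=p^x$. For each $s_1\le s\le\bar s$, some $y$ within $e^{-s}$ of $x$ satisfies $u_{s-3}(y)-u_s(y)\le e^{-\delta s}$. Inclusion of balls gives
$$u_{s-2}(x)-u_{s-1}(x)\le e^{-\delta s}.$$
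Put $r=e^{1-\bar s}$ and $V=\sup_{x+r\mathbb B}|p|$. Summing over $s$ and using (10) at the first scale yields $V\ge e^{-Ck}$. The last three terms sum to $O(k^{-2})$, so $|p|\le eV$ on $x+e^3r\mathbb B$. By the Schwarz lemma, $|p-p(x)|\le2e^{-2}V$ on $x+r\mathbb B$. Hence $|p(x)|\ge V/2$. ∎

**Proposition 10 (An almost triangular system).** *There is $A\ge1$ such that the following holds for almost every $x_0$ and all large $n$, with $k=\lceil n^{1/d}\rceil$. There are a set $\mathcal J\subset[n/20,n)$ of at least $n/2$ indices and polynomials $P_j$ with $\|P_j\|_\rho\le1$ such that*
$$|P_j(x_j)|\ge e^{-Ak},\qquad|P_j(x_i)|\le e^{-3Ak}\qquad(i,j\in\mathcal J,\ i<j).\tag{13}$$

*Proof.* **Step 1: Close returns.** For almost every $y$ there is $C(y)$ with
$$|F^{-i}y-y|\ge(i+1)^{-C(y)}\qquad(i\ge1).\tag{14}$$
We recall the standard argument (compare [18]). Choose a fine grid partition $\mathcal Q$ with entropy $h'>0$ under $F$. By Fubini's theorem we may translate it so that $\operatorname{dist}(\cdot,\partial\mathcal Q)^{-1/2}$ is $\mu$-integrable. Then $\operatorname{dist}(F^{-t}y,\partial\mathcal Q)\ge c(y)(1+t)^{-2}$ almost surely.

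Since $F^{-1}$ is Lipschitz on $\Lambda$, for large $t$ all points of $\Lambda$ within $e^{-Ct}$ of $y$ share its backward itinerary of length $t$. By the Ornstein–Weiss theorem [14], that itinerary first recurs at time $e^{(h'+o(1))t}$. As almost no point is periodic, (14) follows. Shrink $G_2$ so that $C(y)$ is bounded on it, keeping $\mu(G_2)>19/20$.

**Step 2: Three factors.** Fix a point in every atom of $\mathcal W_s$, and write $[y]_s$ for the point chosen in $\mathcal W_s(y)$. Then $[x_i]_s$ is an $\mathcal F_{i+\kappa s}$-measurable function of $x_0$. Put
$$\ell_1=\lceil k^{4/3}\rceil,\qquad\ell_2=\lceil k^{3/4}\rceil,\qquad k_1=\lceil(2\kappa\ell_1)^{1/d}\rceil.$$
Since $d\ge2$, we have $k_1=O(k^{2/3})$. For $j<n$, define three polynomials as follows, with $i\ge0$ throughout.

* $p_j$ has degree at most $k$ and vanishes at $[x_i]_{\ell_1}$ whenever $j-i\ge2\kappa\ell_1$.
* $p'_j$ is the $\lfloor k/k_1\rfloor$-th power of a polynomial of degree at most $k_1$ that vanishes at $[x_i]_{\ell_2}$ whenever $2\kappa\ell_2\le j-i<2\kappa\ell_1$.
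* $p''_j$ is the product over $0<j-i<2\kappa\ell_2$ of the affine functions
$$z\mapsto\frac{(z-x_i)\cdot(x_j-x_i)}{|x_j-x_i|\operatorname{diam}\Omega}.$$

The first two exist by counting dimensions. Choose them by a fixed rule from their prescribed zeros, normalized so that $\|p_j\|_\rho=\|p'_j\|_\rho=1$. Set $P_j=p_jp'_jp''_j$. Each factor is bounded by $1$ on $\Omega$.

Functions with $\|\cdot\|_\rho\le1$ are uniformly Lipschitz on $\mathbb X$. If $i<j$ and $x_i\in G_2$, then (11) shows, according to the size of $j-i$, that one of the following holds:
$$|p_j(x_i)|\le Ce^{-\ell_1},\qquad|p'_j(x_i)|\le(Ce^{-\ell_2})^{\lfloor k/k_1\rfloor},\qquad p''_j(x_i)=0 .$$
In every case $|P_j(x_i)|\le\exp(-ck^{13/12})$. This gives the second inequality in (13) for any fixed $A$ and large $n$.

**Step 3: The diagonal.** If $x_j\in G_2$, then (14) gives $|p''_j(x_j)|\ge e^{-C\ell_2\log k}\ge e^{-k}$.

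Both $p_j$ and $p'_j$ take countably many values and are $\mathcal F_{j-\ell}$-measurable, where $\ell=\lceil\sqrt k\rceil$. Apply Proposition 9 to each of them at time $j$. We obtain two sequences of exceptional events in $\mathcal F_{j+\ell}$, with conditional probability at most $1/20$ given $\mathcal F_{j-\ell}$. By Lemma 5, fewer than $3n/20$ events occur in each sequence, except with probability $2e^{-n/(40\ell)}$. This is summable in $n$, so by Borel–Cantelli the bound holds almost surely for large $n$.

By the ergodic theorem, eventually at most $n/10$ indices have $x_j\notin G_2$. Discard these, the exceptional indices, and those below $n/20$. At least $n/2$ indices remain, and they satisfy (13) with $A=2A_0+1$. ∎

The last ingredient is deterministic. It uses the regularized Gram determinant known in Gaussian process regression through the information gain [21]. Let $\mathbb D^d$ be the unit polydisc.

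**Lemma 11.** *Given $0<\vartheta<1$ and $A\ge1$, there are $\epsilon,B>0$ such that the following holds for large $k$. Let $z_1,\dots,z_N\in\vartheta\overline{\mathbb D}^d$, with $k^d/4\le N\le k^d$. Suppose that holomorphic functions $P_j$, bounded by $1$ on $\mathbb D^d$, satisfy (13) at these points. If $f$ is holomorphic and bounded by $1$ on $\mathbb D^d$, and $\max_j|f(z_j)|\le e^{-Bk}$, then $|f(0)|\le e^{-\epsilon k}$.*

*Proof.* Let $B=3A+2$, choose an integer $M$ with $\vartheta^M\le e^{-B}$, and put $\epsilon=1/(8M^d)$. On the Hardy space $H^2(\mathbb D^d)$, define positive operators $T_j$ by
$$\langle T_jg,g\rangle=\|g\|^2+e^{6Ak}\sum_{i\le j}|g(z_i)|^2 .$$
They are finite-rank perturbations of the identity. We estimate $\det T_N$ in two ways.

**Step 1: Lower bound.** By (13), $\langle T_{j-1}P_j,P_j\rangle\le N$. The rank-one determinant formula gives
$$\frac{\det T_j}{\det T_{j-1}}=1+e^{6Ak}\sup_{g\ne0}\frac{|g(z_j)|^2}{\langle T_{j-1}g,g\rangle}\ge\frac{e^{4Ak}}N .$$
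Hence $\log\det T_N\ge Ak^{d+1}-O(k^d\log k)$.

**Step 2: Approximate division by $f$.** Suppose that $|f(0)|>e^{-\epsilon k}$. Let $\Pi$ be the orthogonal projection onto the space $\mathcal V$ of polynomials of degree less than $Mk$. The operator $h\mapsto\Pi(fh)$ on $\mathcal V$ has norm at most $1$. In the monomial basis it is triangular, with diagonal entries $f(0)$.

The product of its singular values is therefore at least $\exp(-\epsilon k(Mk)^d)$. So at most $\epsilon(Mk)^d=k^d/8$ of them are smaller than $e^{-k}$. It follows that there is a subspace $\mathcal S\subset H^2$ of codimension at most $k^d/8$ in which every unit vector $g$ satisfies $\Pi g=\Pi(fh)$ for some $h$ with $\|h\|\le e^k$.

The function $g-fh$ has norm at most $2e^k$, and each of its monomials has an exponent at least $Mk$. By Cauchy–Schwarz on Taylor coefficients,
$$|g(z_j)|\le Ce^k\big(|f(z_j)|+\vartheta^{Mk}\big)\le e^{-3Ak}$$
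for large $k$. Thus $\langle T_Ng,g\rangle\le1+N$ for unit vectors of $\mathcal S$.

**Step 3: Upper bound.** At most $N$ eigenvalues of $T_N$ differ from $1$, and all are at most $1+CNe^{6Ak}\le e^{7Ak}$. By the min–max principle, at most $k^d/8$ of them exceed $1+N$. Hence
$$\log\det T_N\le\tfrac78Ak^{d+1}+O(k^d\log k),$$
which contradicts Step 1 for large $k$. ∎

*Proof of Theorem 1.* The statement for one $\rho$ implies it for all larger ones. It therefore suffices to fix $\rho$ and afterwards intersect countably many sets of full measure. Take $x_0$ as in Proposition 10.

Given $f$, choose a point of $\mathbb X$ where $|f|$ equals $\|f\|_{\mathbb X}$. A product of Riemann maps takes $\Omega$ to $\mathbb D^d$ and this point to $0$. It takes $\mathbb X$ into $\vartheta\overline{\mathbb D}^d$, where $\vartheta<1$ depends only on $\rho$, because $[-1,1]$ has finite hyperbolic diameter in the ellipse. Proposition 10 and Lemma 11 show that, for $n\ge n_0$,
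$$\max_{j<n}|f(x_j)|\le e^{-2Bn^{1/d}}\quad\Longrightarrow\quad\|f\|_{\mathbb X}\le e^{-\epsilon n^{1/d}}.\tag{15}$$
Only indices $j\ge n/20$ were used. Passing to an exponentially asymptotic trajectory changes these values of $f$ by $O(e^{-c'n})$. So (15) holds for every typical trajectory, with $n_0$ independent of $f$.

For arbitrary $n$, let $\sigma=\max_{j<n}|f(x_j)|$. Let $n'\in[0,n]$ be the largest integer with $\sigma\le\exp(-2B(n')^{1/d})$. Using (15) if $n'\ge n_0$, and $\|f\|_{\mathbb X}\le1$ otherwise, we get $\|f\|_{\mathbb X}\le C\exp(-\epsilon(n')^{1/d})$. This gives (3) with $c=\epsilon$ and $\theta=\epsilon/(2B)$. ∎

## 5 Systems that satisfy the assumption

**Theorem 12 (Sufficient conditions).** *Let $F$ be an analytic diffeomorphism near the compact invariant set $\Lambda\subset\mathbb X$, and let $\mu$ be an ergodic measure on $\Lambda$. Assumption 1 holds in each of the following cases.*

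1. *$d=2$ and $\mu$ has positive entropy.*
2. *$\mu$ has no zero exponent and has Hausdorff dimension greater than $d-1$.*
3. *$\mu$ is the SRB measure of a topologically mixing uniformly hyperbolic attractor $\Lambda$. Moreover, $\Lambda$ contains a fixed point $x_*$ whose stable eigenvalues are multiplicatively independent, and some point of $\Lambda\cap W^s_{\rm loc}(x_*)$ has no zero coordinate in the Poincaré chart that diagonalizes $F$ on $W^s_{\rm loc}(x_*)$.*

*Proof.* **Cases 1 and 2.** The conditional measures have exact dimensions $\delta^u\le\dim E^u$ and $\delta^s\le\dim E^s$. Each is positive exactly when the entropy is positive [12]. Without zero exponents, $\dim\mu=\delta^u+\delta^s$ [3]. In case 1, Ruelle's inequality for $F$ and $F^{-1}$ gives one exponent of each sign.

In both cases, then, $\delta^u>\dim E^u-1$, $\delta^s>\dim E^s-1$, and the entropy is positive. An analytic hypersurface has Hausdorff codimension at least one, so it is null.

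**Case 3.** The unstable conditional measures are absolutely continuous, so only the stable ones need attention. We magnify at a density point, as is done for conformal attractors [7]. The stable charts can now be taken of uniform size at all points of $\Lambda$, and their limits are again stable charts. We condition on the stable plaques of a fine Markov partition [6].

Let $f\not\equiv0$ be holomorphic near $x$ on the complexified stable manifold. For large $t$, let $f_t$ be $f\circ F^t\circ\Gamma_{F^{-t}x}$ divided by its supremum norm $e^{M_t}$ on $B_1$. Since $f$ vanishes to finite order, (P2) gives $M_t\ge-Ct$. Hence $M_t-M_{t+1}\le2C$ for infinitely many $t$, and for these $t$ we have $\sup_{B_{e^{-a}}}|f_t|\ge e^{-2C}$. By Montel's theorem, a subsequence of $f_t$ has a nonzero limit.

Suppose that a stable conditional measure charges the zero set of some $f$. By martingale convergence we can choose $x$ so that the zeros of $f_t$ have conditional measure tending to $1$ in the plaque of $F^{-t}x$. By the Gibbs property [6], cylinders of a fixed depth in a plaque have conditional measure bounded below. The zeros therefore become dense in these plaques. Passing to a subsequence along which the plaques and charts converge, we obtain a nonzero holomorphic function that vanishes on a whole plaque.

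Since $W^u(x_*)$ is dense in $\Lambda$, it meets the relative interior of that plaque. Magnify again at such a point, whose backward orbit tends to $x_*$. We obtain a nonzero holomorphic function vanishing on $\Lambda\cap W^s_{\rm loc}(x_*)$ near $x_*$.

Write this function as $\sum c_\alpha z^\alpha$ in the Poincaré chart. Let $\lambda$ be the vector of stable eigenvalues and $z$ the point in the hypothesis. Then $\sum c_\alpha z^\alpha(\lambda^\alpha)^t=0$ for all large $t$. Divide by the $t$-th power of the largest $|\lambda^\alpha|$ with $c_\alpha\ne0$. It follows that a finite nontrivial combination of $t$-th powers of distinct unimodular numbers tends to zero. This is impossible, since its mean square over $t$ is positive. ∎

Case 1 includes the strange attractors of the Hénon family that carry an SRB measure, after rescaling into $\mathbb X$. Case 3 allows very thin attractors, as the following example shows.

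Let $F_0$ be a polynomial map of the plane with a mixing hyperbolic attractor containing the fixed point $0$. A $C^1$ approximation of an iterate of Plykin's map will do. Parametrize the stable manifold of $0$ by an analytic curve $\chi$ with $F_0(\chi(z))=\chi(\lambda_0z)$. Choose a linear form $h$ such that $h(\chi(z))=\sum_{j\ge1}h_jz^j$ has $h_1\ne0$. On $\mathbb R^2\times\mathbb R^{d-2}$, set
$$F(y,w)=\big(F_0(y),\ (\lambda_iw_i+h(y))_{i=1}^{d-2}\big),\qquad0<\lambda_i<1.$$
The attractor is the graph $w_i=\sum_{t\ge1}\lambda_i^{t-1}h(F_0^{-t}y)$ over the planar attractor. For small $\lambda_i$ this graph is Lipschitz, so its dimension is at most $2$.

The Poincaré coordinates are $z$ and $w_i-\sum_jh_jz^j/(\lambda_0^j-\lambda_i)$. Fix a point $\chi(z)$ of the planar attractor with small $z\ne0$. Over this point, the $i$th coordinate is meromorphic in $\lambda_i$ on the punctured unit disc and has a pole at $\lambda_0$. It therefore has only countably many zeros, and case 3 applies for almost every choice of the $\lambda_i$. After rescaling, one trajectory on a set of dimension at most $2$ gives the optimal rate on the whole $d$-dimensional cube.

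## 6 Discussion

For the systems considered here, one typical trajectory is as informative as the best possible placement of the same number of samples, up to the constant in the exponent. Slow convergence of ergodic averages affects only the prefactor. Each dynamical hypothesis in Assumption 1 excludes a real obstruction. A rotation of the plane, the map $(y,w)\mapsto(F_0(y),w)$ and the map $(y,w)\mapsto(F_0(y),w/2)$ all have ergodic measures carried by an algebraic hypersurface, and (3) fails for them.

The constants $c$ and $\theta$ come from compactness arguments and are not explicit. Estimating $\theta$ would be useful in practice, since it governs the sensitivity of the extrapolation to noise. Our results concern diffeomorphisms, including analytic return maps and stroboscopic maps of flows that satisfy Assumption 1. They do not cover noninvertible maps, or the time-$\tau$ map of an autonomous flow, which has a zero exponent. We also do not determine whether the condition on conditional measures can be replaced by a condition on hypersurfaces of $\mathbb R^d$ alone.
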